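# Minimax Regret of Batched Dueling Bandits with General Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization from pairwise comparisons when preferences may be intransitive and the policy can be updated only a few times. Existing batched dueling-bandit algorithms require an action that beats all others. We remove this assumption and allow contexts with an arbitrary policy class. For $K$ actions, $N$ policies, $T$ rounds and $B$ batches, we show that the minimax regret is

$$(K^2\log N)^{1-\beta}\,T^{\beta},\qquad \beta=\frac{1}{2-2^{1-B}},$$

up to logarithmic factors and a polynomial in $B$. In particular, $\lceil\log_2\log_2T\rceil$ batches give regret $\tilde O(K\sqrt{T\log N})$. The extra factor $\sqrt K$ over fully sequential learning is unavoidable with polylogarithmically many batches. The algorithm runs in polynomial time with a classification oracle, and it needs neither realizability nor knowledge of the context distribution. It extends to contextual zero-sum games in which both players pay for exploration.

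## 1 Introduction

*Dueling bandits* model learning from comparisons rather than from numerical rewards [20]. In applications such as ranking and language model alignment, a new policy is expensive to deploy, so feedback is collected in a few large batches. Users also see both of the compared responses. A learner should therefore update rarely and keep both responses good throughout training.

We consider contexts $x\in\mathcal X$ drawn from an unknown distribution $d_0$, a set $\mathcal A$ of $K\ge2$ actions, and the following feedback.

**Definition 1 (General Preference Oracle).** There is an unknown function $P:\mathcal X\times\mathcal A\times\mathcal A\to[-1,1]$ with $P(x,a,b)=-P(x,b,a)$. A duel of $a$ against $b$ in context $x$ returns an independent $y\in\{-1,1\}$ with mean $P(x,a,b)$.

Batched learning from rewards is well understood [10, 15]. Agarwal, Ghuge and Nagarajan [2, 3] extended this theory to duels under the assumption of a *Condorcet winner*, an action that beats every other action. Such an action need not exist. The natural target is then the *von Neumann winner* of Dudík et al. [8], a mixed equilibrium of the preference game. This case was left open:

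> What regret can be achieved with $B$ batches when there is no Condorcet winner?

The elimination arguments of [2, 3] do not carry over, because actions have no intrinsic quality. An action that loses badly to the current policy is rarely tested. The next estimated equilibrium may be quite different, and that same action may exploit it.

Our starting point is the design of Ye et al. [19] for iterative reinforcement learning from human feedback (RLHF). A *main agent* plays an equilibrium of the estimated preference game. Since the game is symmetric, its value is known, and only errors in comparisons against the main agent matter. A second player, the *enhancer*, is chosen relative to the main agent to reduce those errors. Ye et al. use this design to find one good policy under a realizable preference model, with no charge for exploration. We construct an enhancer that explores pairs of actions while incurring exactly the same regret as the main agent.

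**Table 1.** Regret bounds, omitting logarithmic factors other than $\log N$ and polynomial factors in $B$.

| Method | Preferences | Contexts | Batches | Regret |
|---|---|---|---|---|
| Batched elimination [2, 3] | Condorcet | no | $B$ | gap-dependent |
| Sparring Exp4.P [8] | general | yes | $T$ | $\sqrt{KT\log N}$ |
| Explore-then-exploit [8] | general | yes | $2$ | $(K^2\log N)^{1/3}T^{2/3}$ |
| Theorem 1 | general | yes | $B$ | $(K^2\log N)^{1-\beta}T^\beta$ |
| Theorem 2 (lower bound) | general | yes | $B$ | $(K^2\log N)^{1-\beta}T^\beta$ |

Our contributions are the following.

- We give an oracle-efficient algorithm for every number of batches. It controls the exploitability of each deployed policy with high probability.
- We prove a lower bound that matches in $T$, $K$ and $\log N$ simultaneously. It also covers data-dependent batch sizes when $N\ge K^B$.
- We extend the algorithm to realizable preference models, using at most $B-1$ least-squares fits, and to general contextual zero-sum games.

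## 2 Problem Formulation

In round $t\in[T]$, the learner observes an independent context $x_t\sim d_0$ and chooses a duel $(a_t,b_t)$. As usual, $a_t=b_t$ is allowed.

**Batches.** The rounds are divided by a grid $0=t_0\le t_1\le\dots\le t_B=T$. Outcomes are revealed only at the end of their batch. A duel may depend on all contexts seen so far, on outcomes from earlier batches, and on internal randomness. The grid is *fixed* if it is deterministic. It is *adaptive* if each $t_m$ is chosen at time $t_{m-1}$.

**Nash Equilibrium and Best Response.** Let $\Pi$ be a class of $N$ policies $\pi:\mathcal X\to\mathcal A$. We identify $W\in\Delta(\Pi)$ with the randomized policy $W(a|x)=\Pr_{\pi\sim W}(\pi(x)=a)$. For randomized policies $p,p'$, define

$$J(p,p')=\mathbb E_{x\sim d_0,\,a\sim p(\cdot|x),\,b\sim p'(\cdot|x)}P(x,a,b),\qquad \mathrm{Gap}(p)=\max_{\pi\in\Pi}J(\pi,p).$$

Then $J(p,p')=-J(p',p)$ and $J(p,p)=0$. A von Neumann winner is a $W\in\Delta(\Pi)$ with $\mathrm{Gap}(W)=0$.

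**Policy Access.** We assume no relation between $P$ and $\Pi$. The class is accessed as in [8].

**Definition 2 (Classification Oracle).** Given contexts $x_1,\dots,x_n$ and vectors $c_1,\dots,c_n\in\mathbb R^K$, the oracle returns a policy $\pi\in\Pi$ that maximizes $\sum_ic_i(\pi(x_i))$.

**Learning Objective.** Following [8], both actions are charged. The regret is $\max_{\pi\in\Pi}R_T(\pi)$, where

$$R_T(\pi)=\frac12\sum_{t=1}^T\big[P(x_t,\pi(x_t),a_t)+P(x_t,\pi(x_t),b_t)\big].$$

**Notations.** Throughout, $\beta=1/(2-2^{1-B})$, so that $2^{-B-1}\le\beta-\frac12\le2^{-B}$. For $\delta\in(0,1)$, we set $L=\log(4BN^2/\delta)$ and $D=256K^2L$.

## 3 Batched Learning with a Metropolis Enhancer

### 3.1 Setup

Suppose that the main agent draws $a\sim p(\cdot|x)$. An independent second draw would test a pair with probability $p(a|x)p(b|x)$, which is very small when both actions are rare. We use one Metropolis step [13] instead.

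**Definition 3 (Metropolis Enhancer).** Given $x$ and $a$, draw $b'$ uniformly from $\mathcal A$. Set $b=b'$ with probability $\min\{1,p(b'|x)/p(a|x)\}$, and set $b=a$ otherwise.

For $a\ne b$, the resulting joint law is

$$q(a,b|x)=\frac1K\min\{p(a|x),p(b|x)\}.\tag{1}$$

This law is symmetric, so $b$ also has law $p(\cdot|x)$. Moreover, $1/q(a,b|x)\le K/p(a|x)+K/p(b|x)$. Coverage of single policies therefore gives coverage of all pairs of policies.

From a batch $\{(x_i,a_i,b_i,y_i)\}_{i=1}^n$ we form the unbiased, skew-symmetric estimates

$$\hat P_i(a,b)=y_i\,\frac{\mathbf 1[(a_i,b_i)=(a,b)]-\mathbf 1[(a_i,b_i)=(b,a)]}{2q(a,b|x_i)},\qquad \hat J(\pi,\rho)=\frac1n\sum_{i=1}^n\hat P_i(\pi(x_i),\rho(x_i)).$$

We extend $\hat J$ bilinearly to mixtures. The uncertainty of $\pi$ relative to $W$ at scale $\epsilon$ is

$$\Gamma_\epsilon(\pi,W)=\mathbb E_{x\sim d_0}\Big[\frac{\epsilon}{K\,W(\pi(x)|x)+\epsilon}\Big]\in(0,1].$$

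We write $\hat\Gamma_\epsilon$ for the same average taken over the contexts of the batch.

### 3.2 Learning with Anchored Equilibria

After each batch, the main agent computes an approximate equilibrium of $\hat J$ that also covers every policy it does not clearly beat. It then mixes in a prescribed fraction of its previous policy, which we call the *anchor*.

> **Algorithm 1: Anchored Equilibrium Learning with Metropolis Enhancer**
>
> **Input:** batch sizes $D\le n_1\le\dots\le n_B$. Set $\epsilon_0=1$ and $\epsilon_m=\sqrt{D/n_m}$. Let $W_0$ be any policy in $\Pi$.
>
> For $m=1,\dots,B$, stopping once $T$ rounds have been played:
>
> 1. **Exploration with the enhancer.** Collect $n_m$ duels according to Definition 3, using
> $$p_m(a|x)=\frac{W_{m-1}(a|x)+\epsilon_{m-1}/K}{1+\epsilon_{m-1}}.$$
> 2. **Equilibrium for the main agent.** From this batch, compute $U_m\in\Delta(\Pi)$ such that
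> $$\hat J(\pi,U_m)+8\hat\Gamma_{\epsilon_m}(\pi,U_m)\le9\epsilon_m\quad\text{for all }\pi\in\Pi.\tag{2}$$
> 3. **Anchoring.** With $\alpha_m=\epsilon_m/(8\epsilon_{m-1})$, set
> $$W_m=\frac{U_m+\alpha_mW_{m-1}}{1+\alpha_m}.$$

**Theorem 1.** *For all $B,T\ge1$ there is a fixed grid with at most $B$ batches such that, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Gap}(p_m)\le20\epsilon_{m-1}$ in every batch, and*

$$\max\Big\{\max_{\pi\in\Pi}R_T(\pi),\ \sum_m(t_m-t_{m-1})\,\mathrm{Gap}(p_m)\Big\}\le C\,(K^2L)^{1-\beta}\,T^\beta,$$

*where $C$ is an absolute constant. The algorithm makes $O(T^4)$ oracle calls.*

The proof is in Appendix A. For $B=2$ the theorem recovers the $T^{2/3}$ rate of [8]. Three batches give $T^{4/7}$, and $B=\lceil\log_2\log_2T\rceil$ gives $O(K\sqrt{TL})$.

**Key Ideas.** Let $W$ be the current policy, $\epsilon$ its accuracy, and $\epsilon'$ the next accuracy. Define the slack $s(\pi)=20-J(\pi,W)/\epsilon$, which measures how decisively $W$ beats $\pi$. The enhancer guarantees that the error in $\hat J(\pi,\rho)$ is at most $\frac{\epsilon'}8(s(\pi)+s(\rho))$. The exploitability of the new equilibrium $U$ therefore involves two slacks.

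The first is $s(U)$. It is bounded by a constant, because $U$ nearly ties or beats $W$ and the game is skew-symmetric. The second is the slack $s(\pi)$ of the opponent, which can be as large as $1/\epsilon$. However, $s(\pi)$ is affine in $J(\pi,W)$, so mixing in the right amount of $W$ cancels its large part exactly. The argument never requires successive equilibria to be close or unique. It also allows $\epsilon'/\epsilon$ to be arbitrarily small, which is what permits doubly logarithmic adaptivity.

## 4 The Cost of Few Batches

### 4.1 Setup of the Hard Instances

If $K\ge2B+2$, let $\ell=B$ and $k=\lfloor(K-2)/(2B)\rfloor$. Otherwise let $\ell=0$ and $k=1$. In both cases $K/(8B)\le k\le K/2$.

We divide the actions into two teams. The *rows* consist of an action $r_0$ and $\ell$ disjoint layers of $k$ actions each. The *columns* consist of an action $c_0$ and $\ell$ further layers of $k$ actions each. Any remaining actions are copies of $r_0$. The hidden variables are a row $r_j$ and a column $c_j$ from each layer $j\in[\ell]$, together with a sign $\omega\in\{-1,1\}$.

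Teammates tie. At scale $\theta\le1/2$, a row $r$ has advantage $\theta G(r,c)$ over a column $c$, where

$$G(r,c)=\frac{\mathbf 1[r=r_0]-\mathbf 1[c=c_0]}{\ell+1}+\sum_{j=1}^\ell\Big(\mathbf 1[(r,c)=(r_j,c_{j-1})]-\mathbf 1[(r,c)=(r_{j-1},c_j)]\Big)+\omega\,\mathbf 1[(r,c)=(r_\ell,c_\ell)].\tag{3}$$

Note that $|G|\le1$. We call the $j$-th summand *link $j$* and the last term the *terminal*.

### 4.2 Lower Bound

**Theorem 2.** *Let there be $H\ge1$ equally likely contexts, let $\Pi$ consist of all $N=K^H$ policies, and let $T\ge K^2H$. For every $B$-batch learner with a fixed grid, there is a preference function for which*

$$\max_{\pi\in\Pi}\mathbb E\,R_T(\pi)\ge2^{-11}B^{-7}\,(K^2H)^{1-\beta}\,T^\beta.$$

*If $H\ge B$, the same holds for learners with adaptive grids.*

The proof is in Appendix B. Since $H=\log N/\log K$, the bound matches Theorem 1 with $\delta=1/T$, up to logarithmic factors and a polynomial in $B$. The case $H=1$ is the classical dueling bandit without contexts.

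Two consequences follow. With $K$ and $N$ fixed, a fixed grid needs $(1-o(1))\log_2\log_2T$ batches to reach regret $\tilde O(\sqrt T)$. Also, polylogarithmically many batches force regret $\tilde\Omega(K\sqrt{T\log N})$, whereas fully sequential play achieves $\tilde O(\sqrt{KT\log N})$ [8]. Multi-armed bandits with rewards have no such gap [10].

**Key Ideas.** The links in (3) telescope, so the sign $\omega$ determines which entire team loses. The learner pays regret until it knows $\omega$. It can look for the terminal among $k^2$ pairs, which takes about $k^2/\theta^2$ duels. It can instead follow the links, which is cheaper, but each link takes one batch.

## 5 Implementation and Extensions

**Main agent via the classification oracle.** Condition (2) is an equilibrium condition for a skew-symmetric game with a convex bonus. Lemma 5 solves it by gradient self-play on the collected batch, with projections computed approximately through the oracle. The enhancer needs no optimization. In particular, the algorithm never optimizes over pairs of policies.

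**Realizable preference models.** Suppose, as in [17, 19], that $P$ belongs to a known finite class $\mathcal P$ of preference functions. We can then compete with *all* policies, so that $\mathrm{Gap}$ becomes the expected best-response gap. After each batch, we fit $\hat P\in\mathcal P$ by least squares and impose (2) separately in every context.

**Zero-sum games.** Suppose that two players each have $K$ actions and a class of at most $N$ policies, denoted $\Pi^1$ and $\Pi^2$. A central learner chooses both actions and observes a payoff in $[-1,1]$ with mean $Q(x,a,b)$. No symmetry is assumed. Extending $Q$ to policies by expectation, a round with marginal policies $(p^1,p^2)$ costs the duality gap

$$\max_{\pi\in\Pi^1}Q(\pi,p^2)-\min_{\rho\in\Pi^2}Q(p^1,\rho).$$

**Theorem 3.** *With at most $B$ batches and probability at least $1-\delta$, each of the following quantities can be made $O((K^2L)^{1-\beta}T^\beta)$.*

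*(a) The cumulative best-response gap in the realizable setting, with $L=2\log(2B|\mathcal P|/\delta)$ and at most $B-1$ least-squares fits.*

*(b) The cumulative duality gap in a contextual zero-sum game, with $L=\log(4BN^4/\delta)$ and $O(T^4)$ calls to the two classification oracles.*

The proof is in Appendix A.3. Both rates are tight in the same sense as Theorem 1. Indeed, the instances of Theorem 2 are zero-sum games, and they lie in a class of size at most $K^{2BH}$.

## 6 Related Work

**Batched Bandits.** The exponent $\beta$ and the $\log\log T$ threshold come from reward-based bandits [7, 10, 15]. Simchi-Levi and Xu [18] obtain $O(\log\log T)$ regression calls for realizable contextual bandits. For duels, [2, 3] give gap-dependent guarantees under a Condorcet winner. Our bounds are worst-case and require no winner of that kind.

**Learning under General Preferences.** Dudík et al. [8] introduced the contextual problem and the regret used here. Saha and Krishnamurthy [17] use correlated duels and an online regression oracle to obtain $\sqrt T$ regret under realizability. They ask for an oracle-efficient $\sqrt T$ algorithm without realizability, and Theorem 1 provides one as a by-product. Recent oracle-efficient results for adversarial rewards include square-root bandit regret given a context sampler [4], and $T^{2/3}$ bandit regret without one [6]. These three algorithms update in every round.

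The roles of main agent and enhancer are due to Ye et al. [19]. They study the sample complexity of a KL-regularized game, with a number of batches governed by an eluder coefficient. They do not consider cumulative regret or agnostic policy classes.

**Zero-Sum Games with Few Updates.** Qiao and Wang [16] achieve $\log\log T$ dependence in the number of batches for tabular zero-sum Markov games. Their regret charges the max-player only, so the min-player can explore freely. For matrix games, Hait et al. [11] periodically solve a log-barrier game and obtain a last-iterate gap of $\tilde O(K^2/\sqrt t)$. Zhang [21] obtains the minimax last-iterate rate. These results do not give the regret for a prescribed number of batches with both players charged.

**Techniques.** The coverage constraint in (2) and the sparsification in Lemma 2 follow [1, 9]. The solver in Lemma 5 follows the approximate projection method of [8]. Anchoring resembles conservative policy iteration [12], although here the *old* policy receives the small weight. Hidden chains are a standard device in lower bounds on rounds of interaction [14].

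## 7 Conclusion

We determined the minimax regret of batched dueling bandits under general preferences, up to logarithmic factors and a polynomial in $B$. Intransitivity leaves the exponent of $T$ unchanged, but with few batches the learner pays for pairs of actions rather than for single actions. Our bounds do not determine the transition to the sequential rate when $B$ grows polynomially in $K$. The lower bound for adaptive grids with $N<K^B$ also remains open, and we have not optimized the number of oracle calls.

## Appendix A: Proofs for the Upper Bounds

### A.1 Analysis of One Batch

Call a pair $(W,\epsilon)$ *certified* if

$$J(\pi,W)+\Gamma_\epsilon(\pi,W)\le19\epsilon\quad\text{for all }\pi\in\Pi.\tag{4}$$

Fix a complete batch $m$ and condition on the past, so that its samples are i.i.d. Write

$$W=W_{m-1},\quad \epsilon=\epsilon_{m-1},\quad U=U_m,\quad W'=W_m,\quad \epsilon'=\epsilon_m,\quad \alpha=\alpha_m,\quad n=n_m.$$

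Thus $\epsilon'\le\epsilon\le1$ and $\alpha\le1/8$. Let $\sigma=\sqrt{K^2L/n}=\epsilon'/16$.

Assume that $(W,\epsilon)$ is certified, and define $s(V)=20-J(V,W)/\epsilon$ for $V\in\Delta(\Pi)$. This function is affine. By (4) and skew-symmetry,

$$s(\pi)\ge1+\Gamma_\epsilon(\pi,W)/\epsilon,\qquad s(W)=20.\tag{5}$$

**Lemma 1 (Estimation Error).** *With probability at least $1-2N^2e^{-L}$, for all $V,V'\in\Delta(\Pi)$,*

$$|\hat J(V,V')-J(V,V')|\le\frac{\epsilon'}8\big(s(V)+s(V')\big).\tag{6}$$

*Proof.* Fix $\pi,\rho\in\Pi$ and let $z=s(\pi)+s(\rho)\ge2$. Put $w(x)=1/(2q(\pi(x),\rho(x)|x))$ when $\pi(x)\ne\rho(x)$, and $w(x)=0$ otherwise. Since $p_m(a|x)\ge(W(a|x)+\epsilon/K)/2$, equation (1) gives

$$w(x)\le\frac{K^2}{\epsilon}\max_{a\in\{\pi(x),\rho(x)\}}\frac{\epsilon}{KW(a|x)+\epsilon}.$$

Bounding the maximum by $1$, and then by the sum of its two terms, we obtain from (5) that

$$w\le K^2/\epsilon,\qquad \mathbb E\,w\le K^2z.\tag{7}$$

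Each summand of $\hat J(\pi,\rho)$ has mean $J(\pi,\rho)$, absolute value at most $K^2/\epsilon$, and second moment $\mathbb E\,w$. By Lemma 6(i), except with probability $2e^{-L}$,

$$|\hat J(\pi,\rho)-J(\pi,\rho)|\le\sigma\sqrt{2z}+\frac{2\sigma^2}{3\epsilon}\le\sigma z+\sigma\le2\sigma z=\frac{\epsilon'}8z.$$

Take a union bound over pairs. The claim for mixtures follows by averaging, since $s$ is affine. ∎

**Lemma 2 (Coverage).** *With probability at least $1-N^2e^{-L}$, for all $\pi\in\Pi$ and $V\in\Delta(\Pi)$,*

$$\Gamma_{\epsilon'}(\pi,V)\le4\hat\Gamma_{\epsilon'}(\pi,V)+\epsilon'/2.\tag{8}$$

*Proof.* Let $\mu=\epsilon'/K$, $g(v)=\mu/(v+\mu)$ and $\kappa=\lceil1/\mu\rceil\le2/\mu$. There are at most $N^{\kappa+1}\le N^{2\kappa}$ pairs $(\pi,\tilde V)$ in which $\tilde V$ is an average of $\kappa$ policies. Apply Lemma 6(ii) with $t=\kappa L$ to each pair. Except with probability $(N^2e^{-L})^\kappa\le N^2e^{-L}$, all of them satisfy

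$$\Gamma_{\epsilon'}(\pi,\tilde V)\le2\hat\Gamma_{\epsilon'}(\pi,\tilde V)+2\kappa L/n.\tag{9}$$

Given $V$, let $\tilde V$ average $\kappa$ independent draws from $V$. For fixed $x$ and $\pi$, we have $\tilde V(\pi(x)|x)=Z/\kappa$, where $Z\sim\mathrm{Bin}(\kappa,v)$ and $v=V(\pi(x)|x)$.

Jensen's inequality gives $g(v)\le\mathbb E\,g(Z/\kappa)$. In the other direction, $g(Z/\kappa)\le\kappa\mu/(Z+1)$ because $\kappa\mu\ge1$, and $\mathbb E[1/(Z+1)]\le1/((\kappa+1)v)$. Hence

$$\mathbb E\,g(Z/\kappa)\le\min\{1,\mu/v\}\le2g(v).$$

Now average (9) over $\tilde V$, and use $2\kappa L/n\le4KL/(\epsilon'n)=\epsilon'/(64K)$. ∎

**Lemma 3 (Anchoring).** *If $(W,\epsilon)$ is certified and (2), (6) and (8) hold, then $(W',\epsilon')$ is certified.*

*Proof.* Averaging (2) over $\pi\sim W$ and dropping the bonus gives $\hat J(W,U)\le9\epsilon'$. By skew-symmetry and (6),

$$s(U)=20+\frac{J(W,U)}\epsilon\le20+\frac{9\epsilon'}\epsilon+\alpha\big(20+s(U)\big)\le31.5+\frac{s(U)}8.$$

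Therefore $s(U)\le36$.

Now fix $\pi\in\Pi$. By (6), (8) and (2),

$$J(\pi,U)+2\Gamma_{\epsilon'}(\pi,U)\le\hat J(\pi,U)+8\hat\Gamma_{\epsilon'}(\pi,U)+\epsilon'+\frac{\epsilon'}8\big(s(\pi)+36\big)\le17\epsilon'-\alpha J(\pi,W).$$

The last step uses the identity $\frac{\epsilon'}8s(\pi)=\frac52\epsilon'-\alpha J(\pi,W)$.

Since $W'\ge U/(1+\alpha)$ pointwise, we have $\Gamma_{\epsilon'}(\pi,W')\le(1+\alpha)\Gamma_{\epsilon'}(\pi,U)$. As $(1+\alpha)^2\le2$, it follows that

$$(1+\alpha)\big[J(\pi,W')+\Gamma_{\epsilon'}(\pi,W')\big]\le J(\pi,U)+\alpha J(\pi,W)+2\Gamma_{\epsilon'}(\pi,U)\le17\epsilon'.$$

This implies (4) for $(W',\epsilon')$. ∎

### A.2 Proof of Theorem 1

**Each deployed policy.** The pair $(W_0,1)$ is certified because $J\le1$ and $\Gamma\le1$. By Lemmas 1–3 and induction, all computed pairs $(W_m,\epsilon_m)$ are certified, except with probability $3BN^2e^{-L}=3\delta/4$. On this event,

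$$\mathrm{Gap}(p_m)\le\frac{19\epsilon_{m-1}+\epsilon_{m-1}}{1+\epsilon_{m-1}}\le20\epsilon_{m-1}.$$

**The grid.** If $T\le D$, one batch suffices, since $T\le D^{1-\beta}T^\beta$. So let $\tau=T/D>1$.

We may assume that $B\le3+\frac12\log_2\tau$. Indeed, the largest such $B$ has $2^{-B}\le1/(4\sqrt\tau)$ and hence $\tau^\beta\le2\sqrt\tau$. Leaving any further batches unused therefore costs at most a factor of $2$.

Define

$$\lambda=4\tau^\beta,\qquad \nu_0=1,\qquad \nu_m=2^{m-B}\lambda\sqrt{\nu_{m-1}},\qquad n_m=\lceil D\nu_m\rceil.$$

The assumption on $B$ gives $\nu_1\ge1$, and by induction the $\nu_m$ are nondecreasing. Since $\sum_{j\ge0}j2^{-j}=2$,

$$\nu_B=\lambda^{2-2^{1-B}}\,2^{-\sum_{j<B}j2^{-j}}\ge\lambda^{1/\beta}/4\ge\tau.$$

Thus the batches cover all $T$ rounds. Finally, $\epsilon_{m-1}\le\nu_{m-1}^{-1/2}$, so

$$\sum_mn_m\epsilon_{m-1}\le\sum_{m=1}^B2D\cdot2^{m-B}\lambda\le16D\tau^\beta.$$

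This proves the bound on the sum of the gaps.

**Realized regret.** In batch $m$, both actions have conditional law $p_m(\cdot|x_t)$. The $t$-th term of $R_T(\pi)$ therefore lies in $[-1,1]$ and has mean $J(\pi,p_m)$ given the past. By the Azuma–Hoeffding inequality, except with probability $Ne^{-L}\le\delta/4$, every $R_T(\pi)$ exceeds the sum of these means by at most $\sqrt{2TL}\le D\tau^\beta$.

The number of oracle calls follows from Lemma 5. ∎

### A.3 Proof of Theorem 3

In both parts, $D=256K^2L$ with the stated value of $L$. We use the grid of Appendix A.2 and verify the hypotheses of Lemma 3.

**Part (a).** Let $\Pi$ be the set of all measurable policies, whose mixtures are all randomized policies. Let $\hat P$ be the least-squares fit on the batch, and define $\hat J$ by substituting $\hat P$ for $P$ in $J$.

In each context $x$, run the solver of Lemma 5 with the single matrix $\hat P(x,\cdot,\cdot)$ and the same $R$ and $\Lambda$. Here the oracle is a maximum over $K$ actions, and $\|F\|\le9\sqrt K\le\Lambda$. This gives $U(\cdot|x)$ with

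$$\sum_b\hat P(x,a,b)U(b|x)+\frac{8\epsilon'}{KU(a|x)+\epsilon'}\le9\epsilon'\quad\text{for all }a.$$

Taking expectations yields (2) with $\hat\Gamma=\Gamma$, so (8) is trivial.

To prove (6), fix $f\in\mathcal P$. Write $e_f=f-P$ and $Z=(f-y)^2-(P-y)^2=e_f^2-2e_f(y-P)$. Hoeffding's lemma and $|e_f|\le2$ give

$$\mathbb E\exp(-Z/4)\le\mathbb E\exp(-e_f^2/8)\le\exp(-\mathbb E\,e_f^2/16).$$

Hence $f$ fits the batch at least as well as $P$ with probability at most $\exp(-n\,\mathbb E\,e_f^2/16)$. Except with probability $|\mathcal P|e^{-L/2}\le\delta/B$, we therefore have $\mathbb E\,e_{\hat P}^2\le8L/n$.

Both $q$ and $e_{\hat P}^2$ are symmetric in the two actions. With $w$ and $z$ as in Lemma 1, the Cauchy–Schwarz inequality and (7) give

$$|\hat J(\pi,\rho)-J(\pi,\rho)|\le\sqrt{\mathbb E\,w\cdot\mathbb E\,e_{\hat P}^2}\le\sigma\sqrt{8z}\le2\sigma z.$$

This is (6).

**Part (b).** Let $\Pi=\Pi^1\times\Pi^2$. For $\zeta=(\pi,\rho)$, $\zeta'=(\pi',\rho')$ and a mixture $W$ with marginals $W^1,W^2$, define

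$$J(\zeta,\zeta')=\tfrac12\big[Q(\pi,\rho')-Q(\pi',\rho)\big],\qquad \Gamma_\epsilon(\zeta,W)=\tfrac12\big[\Gamma_\epsilon(\pi,W^1)+\Gamma_\epsilon(\rho,W^2)\big].$$

Then $J$ is skew-symmetric, and $\mathrm{Gap}$ is half of the duality gap. Smooth both marginals as in Algorithm 1 to obtain $p^1$ and $p^2$.

In each context, draw $a\sim p^1$, propose a uniform $b$, and accept it with probability $\min\{1,p^2(b)/p^1(a)\}$. On rejection, draw $b$ with probability proportional to

$$p^2(b)-\frac1K\sum_{a'}\min\{p^1(a'),p^2(b)\}\ge0.$$

These numbers sum to the rejection probability, so $b$ has law $p^2$. The joint law satisfies $q(a,b)\ge\min\{p^1(a),p^2(b)\}/K$.

Estimate $Q$ by $\hat Q_i(a,b)=y_i\mathbf 1[(a_i,b_i)=(a,b)]/q(a,b|x_i)$. A summand of $\hat J(\zeta,\zeta')$ is half the difference of two such terms. Either the two terms cancel or at most one is nonzero. The summand therefore has absolute value at most $K^2/\epsilon$ and second moment at most

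$$\frac{K^2}{\epsilon}\big(\Gamma_\epsilon(\zeta,W)+\Gamma_\epsilon(\zeta',W)\big).$$

These are the bounds used in Lemma 1, so (6) holds. Applying Lemma 2 to each player gives (8). The failure probability per batch is at most $4N^4e^{-L}=\delta/B$.

For (2), apply Lemma 5 with one block for each sample and each player, averaging the inner product over the $2n$ blocks. The linear parts of $F$ are $\hat Q_iu_i^2$ for the first player and $-\hat Q_i^\top u_i^1$ for the second. They cancel in $\langle F(u),u\rangle$, and $\|F\|\le2K^2/\epsilon'+8\sqrt K\le\Lambda$. Each linear maximization takes one call to each oracle. ∎

## Appendix B: Proofs for the Lower Bound

Give each context $x$ a scale $\theta_x$ and its own copy of (3). All hidden variables are independent and uniform. Let $\mathbb P$ be the joint law of these variables and the run of the learner.

**The comparator.** If $\omega=1$, then for every column $c$,

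$$\sum_{j=0}^\ell G(r_j,c)=\Big(\frac1{\ell+1}-\mathbf 1[c=c_0]\Big)+\big(\mathbf 1[c=c_0]-\mathbf 1[c=c_\ell]\big)+\mathbf 1[c=c_\ell]=\frac1{\ell+1}.$$

If $\omega=-1$, the same calculation gives $\sum_{j=0}^\ell G(r,c_j)=-1/(\ell+1)$ for every row $r$.

Let $p^*(\cdot|x)$ be uniform on $r_0,\dots,r_\ell$ when $\omega_x=1$, and uniform on $c_0,\dots,c_\ell$ otherwise. It ties every action on its own team. It beats every action on the other, *losing* team by

$$\theta_x/(\ell+1)^2\ge\theta_x/(4B^2).\tag{10}$$

Every term of $R_T(p^*)$ is thus nonnegative. Since $p^*$ is a mixture of policies in $\Pi$, it suffices to bound $\mathbb E_{\mathbb P}R_T(p^*)$ from below.

**A truncated experiment.** Fix a context $x$. Define $\mathbb P_x$ like $\mathbb P$, with one change. In batch $m$, outcomes in context $x$ are generated with the terminal and all links $j>m$ removed. Under $\mathbb P_x$, the sign $\omega_x$ is independent of the entire run.

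**Lemma 4 (Hidden Sign).** *Restrict both laws to the hidden variables, the learner's random seed and the first $n$ rounds. Then*

$$\mathrm{TV}(\mathbb P_x,\mathbb P)\le\theta_x\sqrt{n/(Hk^2)}.$$

*Proof.* The conditional laws of an outcome differ only when $x_t=x$ and the duel hits a removed entry. The two means are then $0$ and $\pm\theta_x$. The conditional KL divergence is $-\frac12\log(1-\theta_x^2)\le\theta_x^2$.

We claim that under $\mathbb P_x$ each round is such a hit with probability at most $1/(Hk^2)$. This is immediate if $\ell=0$, since then $k=1$. So let $\ell=B$.

Under $\mathbb P_x$, outcomes before batch $m$ do not involve the variables $(r_j,c_j)_{j\ge m}$ of context $x$. These variables are therefore independent of the endpoints, contexts and duels of batch $m$. Both coordinates of every entry removed in batch $m$ are among these variables. Each removed entry is thus uniform in its own $k\times k$ block, and the blocks are disjoint. Consequently,

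$$\mathbb P_x(t\text{ is in batch }m,\ x_t=x,\ \text{hit})\le k^{-2}\,\mathbb P_x(t\text{ is in batch }m,\ x_t=x).$$

Summing over $m$ proves the claim. The chain rule gives $\mathrm{KL}(\mathbb P_x\|\mathbb P)\le n\theta_x^2/(Hk^2)$, and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 2.** Let $\gamma=(T/(K^2H))^\beta\ge1$ and $T_m=K^2H\gamma^{2-2^{1-m}}$ for $0\le m\le B$. Then $K^2H=T_0\le\dots\le T_B=T$. For $m\in[B]$, define

$$\theta^{(m)}=\frac k{4B}\sqrt{\frac H{T_{m-1}}}\le\frac12.$$

*Step 1: a long batch.* Some batch $m$ has length at least $T_m/B$, since otherwise the lengths would sum to less than $T$. Let $E_m$ be the event that $m$ is the first such batch. On $E_m$ we have $t_{m-1}\le\lfloor T_{m-1}\rfloor$. The event $E_m$, and on it the history at time $t_{m-1}$, are determined by the seed and the first $\lfloor T_{m-1}\rfloor$ rounds.

*Step 2: the scales.* For a fixed grid, one event $E_m$ is certain, and we give every context the scale $\theta^{(m)}$. For an adaptive grid, we assign each of the $B$ scales to at least $\lfloor H/B\rfloor$ contexts, and afterwards choose $m$ with $\mathbb P(E_m)\ge1/B$. In both cases, $\mathbb P(E_m)\ge1/B$ and at least $H/(2B)$ contexts have scale $\theta^{(m)}$.

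*Step 3: playing the losing team.* Fix such a context $x$ and an integer $1\le i\le\lceil T_m/B\rceil$. On $E_m$, round $t=t_{m-1}+i$ lies in batch $m$. Let $f$ be the probability that $a_t$ is a row, given $x_t=x$, the seed and the history at time $t_{m-1}$. The new contexts are independent of that history and of the hidden variables. Hence

$$\mathbb P(E_m,\ x_t=x,\ a_t\text{ is on the losing team})=\frac1H\,\mathbb E_{\mathbb P}\Big[\mathbf 1_{E_m}\Big(\frac12+\omega_x\big(\tfrac12-f\big)\Big)\Big].$$

The variable $\mathbf 1_{E_m}\omega_x(\frac12-f)$ lies in $[-\frac12,\frac12]$ and has mean zero under $\mathbb P_x$. By Lemma 4 with $n=\lfloor T_{m-1}\rfloor$, its mean under $\mathbb P$ is at least $-1/(4B)$. The displayed probability is therefore at least $1/(4BH)$.

*Step 4: summation.* By (10), each such event contributes at least $\theta^{(m)}/(8B^2)$ to $R_T(p^*)$. Summing over $i$ and $x$,

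$$\mathbb E_{\mathbb P}R_T(p^*)\ge\frac{T_m}B\cdot\frac H{2B}\cdot\frac1{4BH}\cdot\frac{\theta^{(m)}}{8B^2}=\frac{T_m\theta^{(m)}}{64B^5}.$$

Finally,

$$T_m\theta^{(m)}=K^2H\gamma\cdot\frac k{4BK}\ge\frac{K^2H\gamma}{32B^2},\qquad K^2H\gamma=(K^2H)^{1-\beta}T^\beta.$$

This proves the theorem. ∎

## Appendix C: Technical Lemmas

**Lemma 5 (Computing the Equilibrium).** *In the notation of Appendix A.1, a mixture $U$ satisfying (2) exists for every batch. It can be computed with at most $9n^4$ oracle calls and polynomially many arithmetic operations.*

*Proof.* Equip $\mathbb R^{n\times K}$ with the inner product $\langle u,v\rangle=\frac1n\sum_{i,a}u_{ia}v_{ia}$. Represent a policy $\pi$ by the vector $v^\pi_{ia}=\mathbf 1[\pi(x_i)=a]$, and let $\mathcal C$ be the convex hull of these vectors. Its squared diameter is at most $2$. One oracle call maximizes a linear function over $\mathcal C$. Define

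$$F(u)_{ia}=\sum_b\hat P_i(a,b)u_{ib}+\frac{8\epsilon'}{Ku_{ia}+\epsilon'}.$$

Condition (2) says that $\langle F(u),v\rangle\le9\epsilon'$ for all $v\in\mathcal C$. On $\mathcal C$, the map $F$ has three properties:

- Each coordinate of $F$ is convex.
- By skew-symmetry, $\langle F(u),u\rangle\le8\epsilon'$.
- $\|F(u)\|\le K^2/\epsilon'+8\sqrt K\le\Lambda$, where $\Lambda=6K^2/\epsilon'$.

Let $R=n^2$ and $\eta=1/(\Lambda\sqrt R)$, and take any $u^{(1)}\in\mathcal C$. For $j=1,\dots,R$, set $\xi=u^{(j)}+\eta F(u^{(j)})$ and $u=u^{(j)}$. Then repeat the following step. Find $v\in\mathcal C$ maximizing $\langle\xi-u,v\rangle$. If $\langle\xi-u,v-u\rangle>1/(2R)$, replace $u$ by $u+(v-u)/(4R)$. Otherwise stop and set $u^{(j+1)}=u$.

Initially $\|\xi-u\|^2\le1/R$, and each replacement lowers this quantity by at least $1/(4R^2)-1/(8R^2)=1/(8R^2)$. The total number of calls is thus at most $R(8R+1)\le9n^4$.

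By the stopping rule, every $v\in\mathcal C$ satisfies

$$\|u^{(j+1)}-v\|^2\le\|\xi-v\|^2+\frac1R\le\|u^{(j)}-v\|^2-2\eta\big\langle F(u^{(j)}),v-u^{(j)}\big\rangle+\frac2R.$$

Summing over $j$ and using $n=256K^2L/\epsilon'^2$,

$$\frac1R\sum_{j=1}^R\big\langle F(u^{(j)}),v-u^{(j)}\big\rangle\le\frac{2\Lambda}{\sqrt R}=\frac{12K^2}{\epsilon'n}\le\epsilon'.$$

Let $\bar u$ be the average of $u^{(1)},\dots,u^{(R)}$. Since $v$ is nonnegative and the coordinates of $F$ are convex,

$$\langle F(\bar u),v\rangle\le\frac1R\sum_j\langle F(u^{(j)}),v\rangle\le9\epsilon'.$$

The point $\bar u$ is maintained as an explicit mixture of policies, which gives $U$. ∎

**Lemma 6 (Concentration).** *Let $Z_1,\dots,Z_n$ be i.i.d. with average $\bar Z$, and let $t>0$.*

*(i) If $|Z_1-\mathbb EZ_1|\le b$ and $\mathrm{Var}(Z_1)\le v$, then $|\bar Z-\mathbb EZ_1|\le\sqrt{2vt/n}+bt/(3n)$ with probability at least $1-2e^{-t}$.*

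*(ii) If $Z_1\in[0,1]$, then $\mathbb EZ_1\le2\bar Z+2t/n$ with probability at least $1-e^{-t}$.*

*Proof.* Part (i) is Bernstein's inequality [5, Theorem 2.10]. For (ii), the inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives $\mathbb E\exp(n\mathbb EZ_1/2-n\bar Z)\le1$. Now apply Markov's inequality. ∎
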